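# Optimal Acceleration of Nesterov's Method for Linear Neural Networks with a Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent (GD) and Nesterov's accelerated gradient (NAG) on linear networks of any fixed depth whose width $d$ may be smaller than the rank of the labels. The data $D$ and the labels are arbitrary. We use an unbalanced random initialization and a step-size warm-up, and inject no noise. With high probability, GD comes within $\epsilon R^2\|D\|^2$ of the global minimum in $\tilde O(1/\epsilon)$ iterations, and NAG in $\tilde O(1/\sqrt\epsilon)$ iterations. Here $R$ bounds the spectral norm of the least-squares solution, and $\tilde O$ hides a polynomial in $d$ and in logarithms. These are the rates of convex optimization. They require no interpolation, whitening, spectral gap or bound on the condition number. Up to the hidden factor, no randomized gradient method beats the rate of NAG. Under a spectral gap, we also obtain accelerated linear convergence. The proof shows that a perturbation at any later time can be traded for a small, almost measure-preserving change of the initialization.

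## 1 Introduction

A linear network with a narrow hidden layer is the simplest model in which training must choose which features to keep. Given inputs $D\in\mathbb R^{n\times N}$ and labels $L\in\mathbb R^{m\times N}$, the problem is
$$\min_{x=(X_1,\dots,X_q,Y)} f(x)=\tfrac12\|L-XY^\top D\|_F^2,\qquad X=X_1\cdots X_q, \tag{1}$$
where $X_1\in\mathbb R^{m\times d}$, $X_2,\dots,X_q\in\mathbb R^{d\times d}$ and $Y\in\mathbb R^{n\times d}$. We take $d\le m$, since more width cannot lower the minimum $f^\star$. Let $W=LD^\dagger$ be the least-squares solution.

Xu, Wang, Zhao, Ward and Tao (2024) analyze NAG for $q=1$ when the labels are exactly linear in the data and $d\ge\operatorname{rank}L$. Building on Ward and Kolda (2023), they start from $Y=0$ and a large $X$ whose column space already contains that of $L$. Then $X$ barely moves, and training is close to least squares in $Y$. They name approximately low-rank targets as an open direction.

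When $d<\operatorname{rank}(WD)$, this mechanism is unavailable. The column space of $X$ may have to rotate through large angles and pass many saddle points. On general objectives, saddles can delay randomly initialized GD for exponential time (Du et al., 2017). This leaves two questions.

> Q1: *Does unperturbed GD solve (1) in polynomial time for arbitrary data, labels and width?*
>
> Q2: *Does NAG keep its full acceleration when the features have to be learned?*

• **Main Results.** Both answers are yes. GD needs $\tilde O(1/\epsilon)$ iterations (Theorem 1), and NAG needs $\tilde O(1/\sqrt\epsilon)$ (Theorem 2). With a spectral gap, the same runs converge linearly (Theorem 3). A reduction to a known lower bound for PCA shows that the exponent $1/2$ is optimal at every width (Theorem 4). The dimensions $m,n$ enter only through logarithms, and $N$ does not enter. The hidden polynomial in the width has a large degree, which we have not optimized.

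• **Additional Related Work.** Rates for linear networks mostly assume that there is no bottleneck (Arora et al., 2019; Du and Hu, 2019; Wang et al., 2021; Liu et al., 2022). See also Zhang and Peyré (2026) for recent exponential rates with two layers. Our deep initialization resembles the zero-asymmetric scheme of Wu et al. (2019).

With a bottleneck, Baldi and Hornik (1989) describe the landscape. Bah et al. (2022) and Nguegnang et al. (2021) prove convergence from almost every initialization, without a rate. For three or more layers, they identify the limit only as a minimizer of some unspecified rank. Jiang et al. (2023) give gap-dependent rates for GD when $D=I$. We know of no earlier polynomial bound for unperturbed GD with a bottleneck and general data, even for two layers.

Perturbed methods escape saddles by injecting noise (Jin et al., 2017, 2018). We borrow their energy function and their coupling of two runs. Block Krylov methods (Musco and Musco, 2015) and nested solvers for generalized eigenproblems (Allen-Zhu and Li, 2017) attain accelerated rates for related spectral problems, but they do not describe training.

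**Table 1.** Guarantees for (1), with $\kappa=\operatorname{cond}^2(D)$.

| Algorithm | Width | Main assumption | Iterations |
|---|---|---|---|
| GD (Du and Hu, 2019) | $\tilde\Omega(m\kappa^3\operatorname{rank}D)$ | wide layers | $O(\kappa\log\frac1\epsilon)$ |
| NAG (Xu et al., 2024) | $\ge\operatorname{rank}L$ | $q=1$, $L=AD$ | $O(\sqrt\kappa\log\frac1\epsilon)$ |
| GD (Nguegnang et al., 2021) | any | $q=1$, $DD^\top\succ0$ | no rate |
| GD (Theorem 1) | any $d\le m$ | none | $\tilde O(1/\epsilon)$ |
| NAG (Theorem 2) | any $d\le m$ | none | $\tilde O(1/\sqrt\epsilon)$ |

• **Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The derivative of a map $h$ along $v$ is $\mathrm Dh[v]$. The condition number of a matrix uses its smallest nonzero singular value. In the proofs, $C$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $q$.

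## 2 Results for Linear Neural Networks

Let $D\ne0$. Fix $\epsilon,\delta\in(0,1)$ and a positive $R\ge\|W\|$. For a large constant $C_0=C_0(q)$, put
$$k=\Big\lceil C_0\,d\log\frac{2mn}{\epsilon\delta}\Big\rceil,\qquad c=(k^{50}R)^{1/(q+1)}.$$
Let $Q\in\mathbb R^{m\times d}$ be *any* fixed matrix with orthonormal columns. Let $n_x$ be the number of parameters and $\Phi\sim\mathcal N(0,I_{n_x}/n_x)$. We initialize
$$x_0=c\,(\bar x+k^{-50}\Phi),\qquad \bar x=(Q,I,\dots,I,0). \tag{2}$$
Starting from $y_0=x_0$, we iterate
$$x_{t+1}=y_t-\eta_t\nabla f(y_t),\qquad y_{t+1}=x_{t+1}+\beta(x_{t+1}-x_t). \tag{3}$$
The momentum $\beta=1-\gamma$ is constant. The step size is shared by all layers and is warmed up geometrically:
$$\eta_t=\frac{\min\{1,e^{k(t/T-1)}\}}{k\,c^{2q}\|D\|^2},\qquad T=\lceil k^{120}\gamma/\epsilon\rceil. \tag{4}$$

### 2.1 Gradient Descent

**Theorem 1 (GD convergence rate).** *Let $\beta=0$. For all $D$ and $L$, with probability at least $1-\delta$,*
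$$f(x_T)-f^\star\le\epsilon R^2\|D\|^2,\qquad T=\lceil k^{120}/\epsilon\rceil.$$

### 2.2 Nesterov's Accelerated Gradient

**Theorem 2 (NAG convergence rate).** *Let $\beta=1-\sqrt\epsilon$. For all $D$ and $L$, with probability at least $1-\delta$,*
$$f(x_T)-f^\star\le\epsilon R^2\|D\|^2,\qquad T=\lceil k^{120}/\sqrt\epsilon\rceil.$$

Thus the rank constraint costs only a factor $\operatorname{poly}(k)$ over the form of Nesterov's convex guarantee. For $D=I$ and an arbitrary matrix $L=A$, with best rank-$d$ approximation $A_d$, taking $R=\|A\|$ gives
$$|A-XY^\top|^2\le|A-A_d|^2+2\epsilon\|A\|^2.$$

Next let $\Delta=\sigma_d^2(WD)-\sigma_{d+1}^2(WD)$, with missing singular values set to zero.

**Theorem 3 (Linear convergence).** *Suppose that in Theorem 1 or 2 we choose*
$$\epsilon\le\min\{1/\kappa,\ \Delta/(R^2\|D\|^2)\}. \tag{5}$$
*Then with probability at least $1-\delta$, for all $t\ge T$,*
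$$f(x_t)-f^\star\le\epsilon R^2\|D\|^2e^{-k(t-T)/T}.$$

So NAG gains a digit every $\tilde O(\sqrt\kappa+R\|D\|/\sqrt\Delta)$ iterations. Suppose that $DD^\top\succ0$, $L=AD$, $d=\operatorname{rank}A$, $\operatorname{cond}(A)=O(1)$ and $R=\|A\|$. The bound then becomes $\tilde O(\sqrt\kappa)$. Up to the hidden factor this is the rate of Xu et al., now without knowledge of the column space of $L$.

**Theorem 4 (Optimality).** *Let $q,d\ge1$, $\epsilon\le1/2000$ and $m=n\ge\operatorname{poly}(d/\epsilon)$. Suppose a randomized algorithm accesses $f$ through gradients and, for $D=I$ and every $\|L\|\le6$, returns $x$ with $f(x)-f^\star\le36\epsilon$ with probability at least $1/2$. Then it needs $\Omega(\epsilon^{-1/2}\log m)$ gradients in the worst case.*

## 3 Proof Sketch for Convergence Rates

We treat all $\gamma\in[\sqrt\epsilon,1]$ together. This section states three propositions, proved in the appendices, and deduces Theorems 1–3 from them.

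Divide $x$ by $c$, $D$ by $\|D\|$ and $L$ by $c^{q+1}\|D\|$. We may then assume $c=\|D\|=1$ and $\|W\|\le k^{-50}$. The goal becomes $F(x_T)\le\epsilon k^{-100}$, where $F=f-f^\star$. Set
$$\lambda=\epsilon k^{-103},\qquad \rho=k/T,\qquad H=\lceil k^3\gamma/\lambda\rceil.$$
Then
$$\lambda\le k^{-103}\gamma^2,\qquad\rho\asymp k^{-16}\lambda/\gamma. \tag{6}$$
We choose $C_0$ last. Hence $k$ exceeds any $Cd$, and $e^k$ exceeds any fixed power of $kmn/(\epsilon\delta)$.

Put $x_t=x_0$ for $t<0$, and define
$$\dot x_t=x_t-x_{t-1},\quad \ddot x_t=\dot x_t-\dot x_{t-1},\quad \mathcal E_t=F(x_t)+\frac{|\dot x_t|^2}{2\eta_t},\quad\chi_t=\max\{1,e^{\rho(t-T)}\},$$
$$\mathcal U_a=\{x:\ |X_i^\top X_i-I|<a\text{ for all }i\le q,\ |Y|<a\}.$$
We will show that $\eta_t\mathcal E_t\le\lambda$ throughout the warm-up.

### 3.1 The Run Moves Slowly

Call $t$ *regular* if $|x_0-\bar x|\le k^{-49}$, if $\eta_j\mathcal E_j\le\lambda$ for $0\le j<t$, and if either $t\le T$ or (5) holds.

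**Proposition 1 (Slow motion).** *If $t$ is regular, then $x_0,\dots,x_t\in\mathcal U_{k^{-30}}$, $\mathcal E_0\ge\dots\ge\mathcal E_t$ and $\eta_t\chi_t\mathcal E_t\lesssim k\lambda$. Moreover,*
$$\sum_{j\le t}\chi_j|\dot x_j|^2\lesssim\frac{k\lambda}\gamma,\qquad\sum_{j\le t}\chi_j|\ddot x_j|^2\lesssim\frac{k\lambda^2}\gamma,\qquad\sum_{0\le j<t}\chi_j\eta_j^2|\nabla f(y_j)|^2\lesssim k\lambda\gamma.$$

The bound $\eta_t\mathcal E_t\le\lambda$ can therefore fail only if the run lingers at a high loss. To make this precise, put
$$\omega_t=|y_t-x_t|+|x_{t+1}-x_t|+\eta_t|\nabla f(y_t)|/\gamma.$$
For $\theta\in\{1,2\}$, a sequence $(x_t,y_t)$ is *$\theta$-stalled at $s$* if:

1. $y_s\in\mathcal U_{\theta/k}$ and $\lambda/(4\theta)\le\eta_sF(y_s)\le2\theta\lambda$;
2. $\omega_s^2+H^{-1}\sum_{t=s}^{s+H-1}\omega_t^2\le\theta k^{-8}H^{-2}$;
3. $|x_{t+1}-x_t|\le2\theta\sqrt\lambda$ for $s\le t<s+H$.

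### 3.2 A Kicked Run Does Not Stall

For the analysis only, we *kick* a run at time $s$. This means adding to $(x_s,y_s)$ a uniform random vector from the ball of radius $\nu=e^{-6k}$, and then continuing with (3).

**Proposition 2 (Escape).** *For every $x_0$ and $1\le s\le T-H$, the run kicked at $s$ is $2$-stalled at $s$ with probability at most $e^{-k^2/4}$.*

### 3.3 The Initialization Simulates the Kick

Fix a horizon $t_1$ and regard $z=(x_0,(x_t,y_t)_{1\le t\le t_1})$ as one vector, with $y_0=x_0$. The iteration (3) reads $\Gamma(z)=0$, where
$$\Gamma(z)=\big(x_{t+1}-y_t+\eta_t\nabla f(y_t),\ \ y_{t+1}-(1+\beta)x_{t+1}+\beta x_t\big)_{0\le t<t_1}.$$
The map $z\mapsto(x_0,\Gamma(z))$ is unit triangular, so it is a volume-preserving diffeomorphism. Write $z(x_0,\xi)$ for its inverse.

**Proposition 3 (Right inverse).** *If $t_1+3\le T$ and $t_1+3$ is regular, then $\mathrm D\Gamma(z(x_0,0))$ has a right inverse of norm at most $e^k$.*

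This rules out a direction that contracts for a long time and later becomes unstable. The following lemma, valid for any smooth $\Gamma$ with the above diffeomorphism property, turns it into a probability bound. It is a measure-theoretic form of the right-inverse approach to shadowing (see Palmer, 2000).

**Lemma 1 (Transfer).** *Let $\Lambda\ge\max\{100,\dim z\}$, and let $x_0$ have a positive density. Suppose every $x_0$ in a Borel set $\mathcal B$ satisfies the following.*

- *$\mathrm D\Gamma(z(x_0,0))$ has a right inverse of norm at most $\Lambda$.*
- *$\|\mathrm D^2\Gamma\|\le\Lambda$ within distance $1/\Lambda$ of $z(x_0,0)$.*
- *The log-density is $\Lambda$-Lipschitz within distance $1/\Lambda$ of $x_0$.*

*Then for every $|\xi|\le\Lambda^{-5}$,*
$$\mathbb P(x_0\in\mathcal B)\le2\,\mathbb P\big(\operatorname{dist}(z(x_0,\xi),z(\mathcal B,0))\le2\Lambda^{-4}\big).$$

*Proof.* Consider the vector field $V(z)=\mathrm D\Gamma(z)^\dagger\xi$. Within distance $\Lambda^{-2}/2$ of $z(\mathcal B,0)$, the map $\mathrm D\Gamma$ is onto and $\|\mathrm D\Gamma^\dagger\|\le2\Lambda$. There
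$$|V|\le2\Lambda^{-4},\qquad\|\mathrm DV\|\le2(2\Lambda)^2\Lambda|\xi|,\qquad|\operatorname{div}V|\le8/\Lambda.$$
So the time-one flow of $V$ is defined near $z(\mathcal B,0)$. It is injective, moves points by at most $2\Lambda^{-4}$, and has Jacobian at least $e^{-8/\Lambda}$.

Since $\mathrm D\Gamma[V]=\xi$, in the coordinates $(x_0,\Gamma)$ this flow has the form $(x_0,u)\mapsto(\Psi(x_0,u),u+\xi)$. Thus $\Psi(\cdot,0)$ is injective and has the same Jacobian. It lowers the log-density by at most $2\Lambda^{-3}$. Changing variables gives $\mathbb P(\Psi(\mathcal B,0))\ge\mathbb P(\mathcal B)/2$, and $\Psi(\mathcal B,0)$ lies in the event on the right. ∎

*Proof of Theorems 1–3.* With probability at least $1-e^{-k}$ we have $|x_0-\bar x|\le k^{-49}$, and then $\eta_0\mathcal E_0\le\lambda/10$. Suppose there is a first $\tau\le T$ with $\eta_\tau\mathcal E_\tau>\lambda$. This time is regular. Since $\mathcal E$ decreases, $\tau>1/\rho$ and $\eta_s\mathcal E_s\in[\lambda/e,\lambda]$ for $\tau-1/\rho\le s<\tau$.

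By Proposition 1, $\sum_{0\le t<\tau}(|\dot x_t|^2+\omega_t^2)\lesssim k\lambda/\gamma$. As $H\rho\asymp k^{-13}$, averaging gives such an $s$ with $s+H+3\le\tau$ and
$$|\dot x_s|^2+\omega_s^2+H^{-1}\sum_{t=s}^{s+H-1}\omega_t^2\lesssim\rho k\lambda/\gamma\asymp k^{-9}H^{-2}.$$
Because $\sqrt F$ is locally $C$-Lipschitz (Appendix A), the run is $1$-stalled at $s$.

For $1\le s\le T-H-3$, let $\mathcal B_s$ be the set of $x_0$ for which $s+H+3$ is regular and the run is $1$-stalled at $s$. By Proposition 3, Lemma 1 applies with $t_1=s+H$ and $\Lambda=e^k$. A kicked run equals $z(x_0,\xi)$, where $\xi$ depends only on the kick and $|\xi|\le4\nu$. A sequence within $2e^{-4k}$ of a $1$-stalled run is $2$-stalled. Averaging over the kick and using Proposition 2 gives $\mathbb P(\mathcal B_s)\le2e^{-k^2/4}$.

The total failure probability is at most $e^{-k}+2Te^{-k^2/4}\le\delta$. Otherwise $F(x_T)\le k\lambda$, which proves Theorems 1 and 2.

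Under (5), every later time is then regular by induction, because $\eta_t$ is constant and $\mathcal E_t$ decreases. Proposition 1 gives $F(x_t)\le Ck^2\lambda e^{-\rho(t-T)}$, which proves Theorem 3. ∎

## 4 Conclusion and Future Work

With an unbalanced initialization and a warm-up, GD and NAG train linear networks at the convex rates even when a bottleneck forces the features to move. The result is a complexity bound, and the constants in (2) and (4) are not practical recommendations. It remains open to find the true dependence on width and depth and to remove the warm-up. Lemma 1 does not use linearity, so an analogue of Proposition 3 for nonlinear networks would transfer guarantees for perturbed training to unperturbed training.

## A Geometry of the Loss

### A.1 Coordinates

We use coordinates from variable projection (Golub and Pereyra, 1973). Let $G=X^\top X$, and let $\mathcal U=\mathcal U_{a_0}$, where $a_0(q)$ is small enough that $|G-I|\le1/2$ on $\mathcal U$. Put $\Sigma=DD^\top$ and
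$$P=XG^{-1}X^\top,\qquad P^\perp=I-P,\qquad Z=YG^{1/2}-W^\top XG^{-1/2}.$$
These maps are built from matrices of bounded operator norm and power series in $G-I$. Their derivatives of orders one to four, as multilinear maps in the Frobenius norm, are therefore bounded by $C$ on $\mathcal U$.

Let $M=W\Sigma W^\top-\sigma I$, where $\sigma$ is midway between the $d$-th and $(d+1)$-st eigenvalues of $W\Sigma W^\top$. The latter is taken to be $0$ if $d=m$. Let $P^\star$ project onto $d$ leading eigenvectors. Write $M=M_+-M_-$ for the positive and negative parts, and $M_{\rm abs}=M_++M_-$.

The rows of $L-WD$ are orthogonal to those of $D$, and $XY^\top-W=XG^{-1/2}Z^\top-P^\perp W$. With the Eckart–Young theorem, this gives
$$2F=\operatorname{tr}M(P^\star-P)+\operatorname{tr}Z^\top\Sigma Z=|M_{\rm abs}^{1/2}(P-P^\star)|^2+|\Sigma^{1/2}Z|^2. \tag{7}$$
So $2F$ is the squared norm of a bounded map with bounded derivatives. On $\mathcal U$ it follows that $f$ has bounded derivatives, that $\sqrt F$ is locally $C$-Lipschitz, and that
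$$|\nabla f|\lesssim\sqrt F,\qquad\nabla^2f\succeq-C\sqrt F. \tag{8}$$

For a direction $v=(v_1,\dots,v_q,v_Y)$, define
$$\pi v=(\mu,\varphi)=(P^\perp v_1X_1^\dagger,\ \mathrm DZ[v]).$$
Then $\mathrm DP[v]=\mu+\mu^\top$. The map $\pi$ is onto the range of the orthogonal projector $\Pi(\mu,\varphi)=(P^\perp\mu P,\varphi)$, and has a right inverse of norm $O(1)$ there. With $B=-P^\perp MP$, differentiating (7) gives
$$\nabla f=\pi^\top(B,\Sigma Z),\qquad|\nabla f|\asymp|B|+|\Sigma Z|,\qquad\nabla^2f=\pi^\top\mathcal H_1\pi+\mathcal R. \tag{9}$$
Here $\mathcal H_1(\mu,\varphi)=(\mu M-M\mu,\Sigma\varphi)$ is symmetric and independent of $x$. The remainder is given by $\langle\mathcal Rv,v'\rangle=\langle(B,\Sigma Z),\mathrm D\pi[v]v'\rangle$.

Finally, let $\mathcal G(P)=(B+B^\top)/2=PMP-(MP+PM)/2$. For $E=P-P'$,
$$\mathcal G(P)-\mathcal G(P')=\tfrac12(ES+S^\top E),\qquad S=M(P+P'-I). \tag{10}$$

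### A.2 Landscape

**Lemma 2.** *Let $x,x'\in\mathcal U$.*

*(a) $|M(P-P^\star)|\lesssim|\nabla f|+F$.*

*(b) If $|P-P'|\le1/4$, then $|M(P-P')|\lesssim|\nabla f(x)|+|\nabla f(x')|+F(x')|P-P'|$.*

*(c) If $F>Cd|\nabla f|$ for a suitable $C$, then $\nabla^2f$ has an eigenvalue at most $-F/(Cd)$.*

*(d) Under (5), $k^3\lambda F\lesssim|\nabla f|^2+F^2$.*

*Proof.* (a) We have $|M(P-P^\star)|^2=|M_+P^\perp|^2+|M_-P|^2$. Writing $M_+^2=M_+(P^\perp+P)M$ gives
$$|M_+P^\perp|^2=\langle P^\perp M_+P^\perp,P^\perp MP^\perp\rangle-\langle M_+P^\perp,B^\top\rangle\le(\operatorname{tr}M_+P^\perp)^2+|M_+P^\perp||B|.$$
By (7), $\operatorname{tr}M_+P^\perp\le2F$. The term $M_-P$ is handled in the same way.

(b) In (10), $S=M_{\rm abs}+2M(P'-P^\star)+ME$. In an eigenbasis of $M$, one sees that $|ME|\le|EM_{\rm abs}+M_{\rm abs}E|$. Hence
$$|ME|\le2|\mathcal G(P)-\mathcal G(P')|+2|E|\big(2|M(P'-P^\star)|+|ME|\big).$$
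Absorb the last term and apply (a).

(c) Expand
$$\operatorname{tr}M(P^\star-P)=\langle M,P^\perp P^\star P^\perp\rangle-\langle M,P(I-P^\star)P\rangle-2\langle B,P^\star\rangle.$$
The two matrices paired with $M$ are positive semidefinite and have the same trace, at most $d$. Also $\operatorname{tr}Z^\top\Sigma Z\lesssim|\nabla f|$, since $|Z|\lesssim1$. So there are unit vectors $e\in\operatorname{col}P$ and $e'\in\operatorname{col}P^\perp$ with $e'^\top Me'-e^\top Me\ge F/d$. Take $v$ with $\pi v=(e'e^\top,0)$ and $|v|\lesssim1$. By (9), $\langle\nabla^2f\,v,v\rangle\le-F/d+O(|\nabla f|)$.

(d) After normalization, the eigenvalues of $2M_{\rm abs}$ and the nonzero eigenvalues of $\Sigma$ are at least $\epsilon k^{-100}=k^3\lambda$. Combine (7), (9) and (a). ∎

### A.3 A Frame for the Adjoint Equation

Write $X_{q+1}=Y^\top$ and $v_{q+1}=v_Y^\top$. For $i\le q$, let $a_iv=X_i^\top v_i-v_{i+1}X_{i+1}^\top$. The usual conservation law (Du et al., 2018) is the identity $a_i\nabla f=0$. Let $a^+v$ and $a^-v$ collect the symmetric and antisymmetric parts of all the $a_iv$. Define
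$$\mathcal T(x)v=(k^9a^-v,\ \pi v,\ k^{-9}a^+v).$$
Extend $\mathcal H_1$ by zero to the two outer components, and extend $g_1=\pi\pi^\top+I-\Pi$ by the identity. On $\mathcal U$ we have $g_1\asymp I$ and $\|\mathrm Dg_1\|\lesssim1$. The map $\mathcal T$ and its first two derivatives are $O(k^9)$.

In this frame, the Hessian acts on the adjoint equation like the *constant* operator $\mathcal H_1$, up to the metric $g_1$.

**Lemma 3.** *On $\mathcal U_{k^{-18}}$, we have $|v|\lesssim k^9|\mathcal Tv|$ and*
$$\big|\mathcal T\nabla^2f\,v-\mathrm D\mathcal T[\nabla f]v-g_1\mathcal H_1\mathcal Tv\big|\lesssim k^{-9}|\nabla f|\,|\mathcal Tv|.$$

*Proof.* Differentiating $a_i\nabla f=0$ gives
$$a_i\nabla^2f\,v-\mathrm Da_i[\nabla f]v=-(S_i+S_i^\top),\qquad S_i=v_i^\top\nabla_if-(\nabla_{i+1}f)v_{i+1}^\top.$$
This is symmetric, so the first component of the error vanishes. By (9), the middle component is
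$$\pi\mathcal Rv-\mathrm D\pi[\nabla f]v-(B^\top\mu-\mu B^\top,0). \tag{11}$$

Treat $(B,\Sigma Z)$ as a fixed pair of matrices, with $\nabla f=\pi^\top(B,\Sigma Z)$. In $\pi$, $\mathrm D\pi$ and $a_i$, replace $X_1,\dots,X_q$ by their polar factors and replace $Y,W$ by zero. This leaves $P$ unchanged. It changes $\pi v$ and $a_iv$ by $O(k^{-18}|v|)$, and changes $S_i$ and (11) by $O(k^{-18}|\nabla f||v|)$. After orthogonal changes of basis in the hidden layers, we may also assume $X_2=\dots=X_q=I$.

At this reference point, put $V=P^\perp v_1$, $U=BX$, $A_i=X_i^\top v_i$ for $i\le q$, and $A_{q+1}=0$. Then
$$\pi v=(VX^\top,v_Y),\qquad a_iv=A_i-A_{i+1},\qquad\pi^\top(B,\Sigma Z)=(U,0,\dots,0,\Sigma Z).$$
These give $|v|\lesssim|\pi v|+|a^+v|+|a^-v|$, and hence the first claim. They also give $|S_i|\lesssim|\nabla f||\pi v|$, which bounds the third component.

For the middle component, direct differentiation gives
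$$\mathrm D\pi[v]v'=\big(V'V^\top-XV^\top V'X^\top-(VA_1'+V'A_1)X^\top,\ \ v_Y\,\mathrm DG^{1/2}[v']+v_Y'\,\mathrm DG^{1/2}[v]\big).$$
Since $X^\top U=0$, it follows that
$$\pi\mathcal Rv=\big(-UA_1^\top X^\top,\ \Sigma Z\,\mathrm DG^{1/2}[v]\big),$$
$$\mathrm D\pi[\nabla f]v=\big(VU^\top-XU^\top VX^\top-UA_1X^\top,\ \Sigma Z\,\mathrm DG^{1/2}[v]\big),$$
$$B^\top\mu-\mu B^\top=XU^\top VX^\top-VU^\top.$$
So (11) equals $(U(A_1-A_1^\top)X^\top,0)$. As $A_1=\sum_ia_iv$, this is $O(|\nabla f||a^-v|)$. Finally, both $|a^-v|$ and $k^{-18}|v|$ are $O(k^{-9}|\mathcal Tv|)$. ∎

## B Auxiliary Lemmas for Momentum

### B.1 Dissipation without Convexity

For a sequence $(p_t)_{t\in\mathbb Z}$, a fixed symmetric operator $\mathcal H$, and symmetric operators $K_t$, write
$$u_t=p_t-p_{t-1},\qquad\bar p_t=p_t+\beta u_t,\qquad e_t=p_{t+1}-(I-K_t\mathcal H)\bar p_t.$$
We call $e_t$ the *defect*. For positive weights $\eta_t$, let $\|u\|_\eta^2=\sum_t|u_t|^2/\eta_t$.

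**Lemma 4.** *Let $\beta\ge0$ and $1-\beta\asymp\gamma$. Suppose that $K_t\asymp\eta_tI$, $\|K_t\mathcal H\|\le1/5$ and*
$$\|K_{t+1}-K_t\|+|\eta_{t+1}-\eta_t|\lesssim\eta_t\gamma/k.$$
*Suppose also that $p$ is bounded, that $\|u\|_\eta$ and $\|e\|_\eta$ are finite, and that $\mathcal Hp_t\to0$ as $|t|\to\infty$. Then*
$$\gamma\|u\|_\eta^2\lesssim\sum_t\eta_t^{-1}|e_t|\big(|e_t|+|u_{t-1}|+|u_t|+|u_{t+1}|\big). \tag{12}$$
*In particular, $\gamma\|u\|_\eta\lesssim\|e\|_\eta$.*

*Proof.* Put $r_t=u_{t+1}-\beta u_t-e_t=-K_t\mathcal H\bar p_t$. Pair $K_t^{-1}r_t$ with
$$\bar p_{t+1}-\bar p_{t-1}=(1+\beta)u_{t+1}+u_t-\beta u_{t-1}$$
and sum over $t$. The sum is zero, because $\langle\mathcal H\bar p_t,\bar p_{t+1}-\bar p_{t-1}\rangle$ telescopes.

In any inner product,
$$2\langle a-\beta b,(1+\beta)a+b-\beta c\rangle=(1-\beta)|a+b|^2+\beta|a-c|^2+\mathsf q(a,b)-\mathsf q(b,c),$$
where $\mathsf q(a,b)=(1+2\beta)|a|^2-2\beta^2\langle a,b\rangle+\beta|b|^2$. Apply this to $(u_{t+1},u_t,u_{t-1})$ in the inner product given by $K_t^{-1}$. The $\mathsf q$ terms telescope up to $O(\gamma\|u\|_\eta^2/k)$. With $s_t=u_t+u_{t-1}$, we obtain
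$$\gamma\|s\|_\eta^2\lesssim\frac\gamma k\|u\|_\eta^2+\sum_t\eta_t^{-1}|e_t|\big(|u_{t-1}|+|u_t|+|u_{t+1}|\big).$$

It remains to bound $u$ by $s$. We have
$$r_t-r_{t-1}=-K_t\mathcal H(\bar p_t-\bar p_{t-1})+(K_t-K_{t-1})K_{t-1}^{-1}r_{t-1},$$
so this sequence has norm at most $\|u\|_\eta+\|e\|_\eta$. It also equals $s_{t+1}+\beta s_t-2(1+\beta)u_t-e_t+e_{t-1}$. Hence $\|u\|_\eta\lesssim\|s\|_\eta+\|e\|_\eta$. Combining the two bounds proves (12). ∎

We will also apply the lemma to $\tilde p_t=e^{-\alpha t}p_t$, with $|\alpha|\le\gamma/k$ and increments $\tilde u_t$. Substitution gives
$$\tilde p_{t+1}-(1-h)(I-K_t\mathcal H)(\tilde p_t+\tilde\beta\tilde u_t)=e^{-\alpha(t+1)}e_t, \tag{13}$$
where
$$h=(1-e^{-\alpha})(1-\beta e^{-\alpha}),\qquad\tilde\beta=\frac{\beta e^{-\alpha}}{1+\beta-\beta e^{-\alpha}}.$$
Note that $|h|\lesssim|\alpha|\gamma$ and $1-\tilde\beta\asymp\gamma$.

### B.2 The Difference of Two Runs

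Let $\phi(x)=(P,Z,x)$, with $P$ viewed in the space of symmetric matrices. Put $J=\mathrm D\phi$ and $\hat{\mathcal G}=(\mathcal G(P),\Sigma Z,0)$. Let $\mathcal N$ be the orthogonal projector whose kernel is
$$\{(E,\varphi,0):E=P^\perp EP+PEP^\perp\},$$
and put $g=JJ^\top+\mathcal N$. On this kernel $J^\top$ is bounded below, because $\pi$ has a bounded right inverse. Hence $g\asymp I$. Also $\|\mathrm Dg\|\lesssim1$. Since $\nabla f=J^\top\hat{\mathcal G}$ and $\mathcal N\hat{\mathcal G}=0$,
$$J\nabla f=g\hat{\mathcal G}. \tag{14}$$
For a rank-$d$ orthogonal projector $P_0$, put $S_0=MP_0+P_0M-M$ and
$$\mathcal H_0(E,\varphi,v)=\big(\tfrac12(ES_0+S_0E),\ \Sigma\varphi,\ 0\big).$$

**Lemma 5.** *Let $(x_{t-1},x_t,y_t,x_{t+1})$ and its primed counterpart satisfy (3), with step sizes $\eta_t$ and $\eta_t'$. Suppose all these points lie in a ball in $\mathcal U$, and that $|\dot x_t|,|\dot x_{t+1}|,|\dot x'_t|,|\dot x'_{t+1}|\le\omega\lesssim\sqrt\lambda$. Take $p_j=\phi(x_j)-\phi(x_j')$, $K_t=\eta_tg(y_t)$ and $\mathcal H=\mathcal H_0$. Then*
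$$|e_t|\lesssim\sqrt\lambda\,(|u_t|+|u_{t+1}|)+b_t|\bar p_t|+|\eta_t-\eta_t'|\,|\nabla f(y_t')|,$$
*where*
$$b_t=\omega^2+\eta_t\big(|\nabla f(y_t')|+|M(P(y_t)-P_0)|+|M(P(y'_t)-P_0)|+|MP_0-P_0M|\big).$$

*Proof.* Expand $\phi(x_j)$ to first order at $y_t$, and $\phi(x_j')$ at $y_t'$, for $j=t-1,t,t+1$. The two Taylor remainders differ by
$$O\big(\omega|(x_j-y_t)-(x_j'-y_t')|+\omega^2|y_t-y_t'|\big).$$
Since $x$ is a component of $\phi$, this is $O(\omega(|u_t|+|u_{t+1}|)+\omega^2|\bar p_t|)$. Up to errors of this size,
$$\bar p_t=\phi(y_t)-\phi(y_t'),\qquad p_{t+1}-\bar p_t=-\eta_t(g\hat{\mathcal G})(y_t)+\eta_t'(g\hat{\mathcal G})(y_t').$$
Replacing $\eta_t'g(y_t')$ by $K_t$ costs $O\big((|\eta_t-\eta_t'|+\eta_t|\bar p_t|)|\nabla f(y_t')|\big)$. Now use (10), with
$$S-S_0=M(P-P_0)+M(P'-P_0)+MP_0-P_0M.\qquad∎$$

## C Missing Proofs for Section 3

### C.1 Proof of Proposition 1

We use induction on $t$. The case $t=0$ is immediate, so assume the claim for $t-1$. For $j<t$, regularity and (8) give
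$$|\dot x_j|\le\sqrt{2\lambda},\qquad\eta_jF(y_j)\lesssim\lambda,\qquad\eta_j|\nabla f(y_j)|\lesssim\sqrt\lambda.$$
Hence all points up to $x_t$ lie well inside $\mathcal U$.

*Step 1: energy.* On the segment $[x_j,y_j]$, (8) gives $\eta_j\nabla^2f\succeq-C\sqrt\lambda\succeq-\gamma$. With the descent lemma, this yields
$$F(x_{j+1})\le F(x_j)+\beta\langle\nabla f(y_j),\dot x_j\rangle+\frac{\gamma\beta^2}{2\eta_j}|\dot x_j|^2-\frac{\eta_j}2|\nabla f(y_j)|^2.$$
Add $|\dot x_{j+1}|^2/(2\eta_j)$, where $\dot x_{j+1}=\beta\dot x_j-\eta_j\nabla f(y_j)$. Since $\beta^2(1+\gamma)\le1-\gamma$ and $\eta_{j+1}\ge\eta_j$,
$$\mathcal E_{j+1}\le\mathcal E_j-\frac\gamma{2\eta_j}|\dot x_j|^2. \tag{15}$$
In particular, $\eta_t\mathcal E_t\le2\lambda$.

*Step 2: second differences.* Let $\mathcal S=\sum_{j\le t}\chi_j|\dot x_j|^2$. Apply Lemma 5 with $x_j'=x_{j-1}$ and $P_0=P^\star$. Then $S_0=M_{\rm abs}$, so $\mathcal H_0\succeq0$. Also $|p_j|\asymp|\dot x_j|\lesssim\sqrt\lambda$ and $|u_j|\ge|\ddot x_j|$. We use Lemma 2(a) and the identity
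$$\eta_j\nabla f(y_j)=-\ddot x_{j+1}-\gamma\dot x_j. \tag{16}$$
For $1\le j<t$, they give
$$|e_j|\lesssim\sqrt\lambda\,(|u_j|+|u_{j+1}|)+\gamma\sqrt\lambda\,(|p_j|+|p_{j-1}|).$$
Moreover $p_j=0$ for $j\le0$, and $|e_0|\lesssim\eta_0$.

Use (13) with $\alpha=-\rho/2$ and the operator $(1-h)\mathcal H_0$. Count $h(\tilde p_j+\tilde\beta\tilde u_j)$ as part of the defect, noting that $|h|\le\gamma\sqrt\lambda$. Freeze $K_j$ and $\eta_j$ outside $[0,t-1]$, and continue $\tilde p$ beyond $t$ with zero defect. The frozen operator $(1-h)K\mathcal H_0$ is diagonalizable with spectrum in $[0,1/5]$. The continuation therefore converges geometrically to a point of $\ker\mathcal H_0$.

Lemma 4 applies, and the terms $\sqrt\lambda|\tilde u_j|$ are absorbed by (6). Since $\eta_0e^{\rho j}/\eta_j=\chi_j$ and $\rho^2\le\lambda$, we obtain
$$\sum_{j\le t}\chi_j|\ddot x_j|^2\lesssim\lambda\mathcal S+e^{-k},\qquad\sum_{0\le j<t}\chi_j\eta_j^2|\nabla f(y_j)|^2\lesssim\gamma^2\mathcal S+e^{-k}. \tag{17}$$
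The second bound follows from the first and (16).

*Step 3: the sums.* Put $E_j=\eta_j\chi_j\mathcal E_j=\eta_0e^{\rho j}\mathcal E_j$. Multiplying (15) by $\eta_0e^{\rho j}$ and summing gives
$$E_t+\gamma\mathcal S\lesssim E_0+\rho\sum_{0\le j\le t}E_j.$$
The terms with $j\le T$ contribute $O(k\lambda)$.

If $j>T$, then (5) holds and $F(x_j)\le2k\lambda$. Lemma 2(d) and $|\nabla f(x_j)|\le2|\nabla f(y_{j-1})|$ give
$$E_j\lesssim\chi_j\big(\eta_j^2|\nabla f(y_{j-1})|^2/\lambda+|\dot x_j|^2\big).$$
By (17) and (6), these terms contribute $O(k^{-16}\gamma\mathcal S+\lambda)$. Hence $E_t+\gamma\mathcal S\lesssim k\lambda$, and (17) gives the other two sums. By Cauchy–Schwarz,
$$\sum_{j\le t}|\dot x_j|\lesssim\sqrt{Tk\lambda/\gamma}\lesssim k^9.$$

*Step 4: the domain.* The loss is convex in $Y$ and is minimized at $Y^\star(x)=W^\top XG^{-1}$. We have $|Y^\star|\le k^{-49}$ and $\|\mathrm DY^\star\|\lesssim k^{-50}$. So $Y^\star(y_j)$ has total variation $O(k^{-41})$.

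Let $V_j$ be the $Y$-component of $x_j+\beta\dot x_j/\gamma$. Then $V_{j+1}=V_j-\eta_j\nabla_Yf(y_j)/\gamma$. By convexity,
$$|V_{j+1}-Y^\star(y_j)|^2\le|V_j-Y^\star(y_j)|^2+C\gamma^{-2}\big(\eta_j|\nabla f(y_j)||\dot x_j|+\eta_j^2|\nabla f(y_j)|^2\big).$$
The last terms sum to $O(k\lambda/\gamma^2)=O(k^{-102})$. Hence $|V_t|\lesssim k^{-41}$, and the $Y$-component of $x_t$ obeys the same bound.

The quadratic map $\mathcal I_i(x)=X_i^\top X_i-X_{i+1}X_{i+1}^\top$ has zero derivative along $\nabla f$. Expanding at $y_j$ gives
$$\mathcal I_i(x_{j+1})-\mathcal I_i(x_j)=\beta\big(\mathcal I_i(x_j)-\mathcal I_i(x_{j-1})\big)+O(|\dot x_j|^2+|\dot x_{j+1}|^2).$$
So $\mathcal I_i$ drifts by $O(\mathcal S/\gamma)=O(k^{-102})$. Going down from $i=q$ to $i=1$ gives $|X_i^\top X_i-I|\lesssim k^{-41}$ at time $t$. Thus $x_t\in\mathcal U_{k^{-30}}$. ∎

### C.2 Proof of Proposition 2

*Step 1: the unstable direction.* Suppose some kick gives a $2$-stalled run, and let $x_*$ be the point $y_s$ of that run. Then $\eta_s|\nabla f(x_*)|\lesssim k^{-7}\lambda$. By Lemma 2(c), $\nabla^2f(x_*)$ has a unit eigenvector $w$ with eigenvalue $-a$, where
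$$8\lambda/k\le\eta_sa\le C/k.$$
Let $\zeta>1$ solve $\zeta=(1+\eta_sa)(1+\beta-\beta/\zeta)$. Equivalently,
$$(1-1/\zeta)(1-\beta/\zeta)=\frac{\eta_sa}{1+\eta_sa}.$$
With $\alpha=\lambda/(k\gamma)$, this gives $e^{2\alpha}\le\zeta\le2$.

Consider two $2$-stalled kicked runs with
$$(x_s-x_s',\ y_s-y_s')=\ell\,\big(w,\ (1+\beta-\beta/\zeta)w\big),\qquad\ell>0.$$
It suffices to prove $\ell\le e^{-k^2/2}$. Indeed, every line in this direction then meets the set of stalling kicks in a set of diameter at most $3e^{-k^2/2}$. By Fubini, that set has probability $O(n_xe^{-k^2/2}/\nu)\le e^{-k^2/4}$.

*Step 2: a two-sided sequence.* Put $P_0=P(x_*)$, $J_*=J(x_*)$ and $K_*=\eta_sg(x_*)$. Define
$$p_t=\begin{cases}\ell\zeta^{t-s}J_*w,&t<s,\\ \phi(x_t)-\phi(x_t'),&s\le t\le s+H,\\0,&t>s+H.\end{cases}$$
Take $K_t=K_*$ for $t\le s$ and $K_t=\eta_tg(y_t)$ for $s<t<s+H$, and keep $K_t$ constant afterwards. During the window, both runs stay within $O(k^{-4})$ of $x_*$. Thus $\|K_tK_*^{-1}-I\|\lesssim k^{-4}$.

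Let $\tilde p_t=e^{-\alpha(t-s)}p_t$. Following (13), let $\tilde e_t$ be its defect for the momentum $\tilde\beta$ and the symmetric operator $(1-h)\mathcal H_0+hK_*^{-1}$. Up to the exponential weight, $\tilde e_t$ differs from $e_t$ only by $h(K_tK_*^{-1}-I)(\tilde p_t+\tilde\beta\tilde u_t)$.

Put $U^2=\sum_t|\tilde u_t|^2$. The geometric part $t<s$ and the vanishing of $\tilde p$ after $s+H$ give
$$U^2\gtrsim(\zeta-1)\ell^2,\qquad\max_t|\tilde p_t|\lesssim\sqrt H\,U. \tag{18}$$

*Step 3: the defects.* Differentiating (14) along $w$ and using (10) gives
$$K_*\mathcal H_0J_*w=-\eta_saJ_*w+O(k^{-7}\lambda).$$
So $|\tilde e_t|\lesssim k^{-7}\lambda|\tilde p_t|$ for $t\le s-2$. These terms decay backward at rate at least $\alpha\ge1/H$.

For $s<t<s+H$, Lemma 5 applies, and Lemma 2(b) gives
$$b_t\lesssim\gamma(\omega_{t-1}+\omega_t+\omega_{t-1}'+\omega_t')+k^{-4}\lambda.$$
The additional terms caused by the weight have coefficients $O(k^{-4}h+\alpha\sqrt\lambda)=O(k^{-4}\lambda)$. Over these two ranges, the $\ell^2$ norm of $\tilde e$ is therefore
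$$\lesssim\sqrt\lambda\,U+k^{-4}\big(\gamma H^{-1/2}+\lambda H^{1/2}\big)\max_t|\tilde p_t|\lesssim\gamma U/k.$$

Four times remain. By the choice of $\zeta$, we have $x_{s+1}-x_{s+1}'=\ell\zeta w+O(\ell\nu)$. Since $\omega_s+\nu\le\alpha$, it follows that $p_s=\ell J_*w+O(\alpha\ell)$ and $p_{s+1}=\ell\zeta J_*w+O(\alpha\ell)$. For $t=s-1$ and $t=s$, then, $|\tilde e_t|\lesssim\alpha\ell$, and the neighbouring increments are $O((\zeta-1)\ell)$. For $t=s+H$ and $t=s+H+1$, the defect and the neighbouring increments are $O(e^{-\alpha H})=O(e^{-k^2})$.

Now apply (12) with the constant weight $\eta_s$:
$$\gamma U^2\lesssim\gamma U^2/k+\alpha(\zeta-1)\ell^2+e^{-2k^2}.$$
By (18) and $\alpha\le\gamma/k$, the first two terms are absorbed. Hence $\gamma\alpha\ell^2\lesssim e^{-2k^2}$, so $\ell\le e^{-k^2/2}$. ∎

### C.3 Proof of Proposition 3

*Step 1: the adjoint equation.* Let $(w_t,v_{t+1})_{0\le t<t_1}$ be multipliers for the two parts of $\Gamma$, and put $r=\mathrm D\Gamma^\top(w,v)$. We must show that $|(w,v)|\le e^k|r|$.

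Write $A_t=I-\eta_t\nabla^2f(y_t)$. Set $v_0=A_0w_0$, $w_{t_1}=0$, and $v_t=0$ for $t>t_1$. The components of $r$ are $\beta v_1-v_0$ and, for $1\le t\le t_1$,
$$v_t-A_tw_t,\qquad w_{t-1}-(1+\beta)v_t+\beta v_{t+1}.$$
For $t<0$, put $v_t=\beta v_{t+1}$, $A_t=I$, $y_t=x_0$ and $\eta_t=\eta_0e^{\rho t}$. Then for all $t\le t_1$,
$$v_t=A_t\bar v_t+r_t,\qquad\bar v_t=(1+\beta)v_{t+1}-\beta v_{t+2},$$
where $r_t=0$ for $t<-1$ and $\sum_t|r_t|^2\lesssim|r|^2$. This is a momentum recursion in reversed time.

*Step 2: change of frame.* Put
$$z_t=y_t-\gamma\dot x_t,\qquad p_t=\mathcal T(z_t)v_t,\qquad u_t=p_t-p_{t+1}.$$
Below, a norm without a time index denotes its maximum over the indices $t,t+1,t+2$. The points $z_t$ are chosen so that
$$(1+\beta)z_{t+1}-\beta z_{t+2}=y_t+O(|\ddot x|),\qquad z_t-y_t=\eta_t\nabla f(y_t)+\ddot x_{t+1}.$$
The second identity is (16) and holds for $t\ge0$. For $t<0$ we have $z_t=y_t$.

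By Lemma 3, $|v_t|\lesssim k^9|p_t|$ and
$$|v_t-v_{t+1}|\lesssim k^9|u_t|+k^{27}|z_t-z_{t+1}||p_{t+1}|.$$
Expand $\mathcal T$ at $y_t$ and put $\varepsilon_t=k^{18}\sqrt\lambda\,|u|+k^{36}(|\ddot x|+|\dot x|^2)|p|$. We obtain
$$(1+\beta)p_{t+1}-\beta p_{t+2}=\mathcal T(y_t)\bar v_t+O(\varepsilon_t),$$
$$p_t=\mathcal T(y_t)\bar v_t-\eta_t\big(\mathcal T\nabla^2f-\mathrm D\mathcal T[\nabla f]\big)(y_t)\,\bar v_t+O(\varepsilon_t+k^9|r_t|).$$
The term with $\eta_t$ is absent when $t<0$.

Take $K_t=\eta_tg_1(y_t)$ and $\mathcal H=\mathcal H_1$, and freeze $K_t$ and $\eta_t$ after $t_1$. By Lemma 3, the reversed-time defect satisfies
$$|e_t|\lesssim k^{18}\sqrt\lambda\,|u|+b_t|p|+k^9|r_t|,$$
where
$$b_t=k^{36}(|\ddot x|+|\dot x|^2)+k^{-9}\eta_t|\nabla f(y_t)|+\eta_t\mathbf 1_{t<0}.$$
The defect vanishes for $t>t_1$. Proposition 1 and (6) give
$$\sum_{t\le t_1}b_t^2\lesssim k^{73}\lambda^2/\gamma+k^{-17}\lambda\gamma+e^{-k}\lesssim\rho\gamma^2/k.$$

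*Step 3: absorption.* As $t\to-\infty$, $p_t$ decays like $\beta^{|t|}$. Since $\rho\le\gamma/k$, the weighted norms are finite. By Cauchy–Schwarz, for $t\le t_1$,
$$|p_t|^2\le\Big(\sum_{j<t}\eta_j\Big)\|u\|_\eta^2\lesssim\frac{\eta_t}\rho\|u\|_\eta^2.$$
Lemma 4 now gives
$$\gamma\|u\|_\eta\lesssim\big(k^{18}\sqrt\lambda+\gamma k^{-1/2}\big)\|u\|_\eta+k^9\eta_0^{-1/2}|r|.$$
The first term is absorbed. Hence $|v_t|\lesssim k^{18}\gamma^{-1}(\rho\eta_0)^{-1/2}|r|$ for $0\le t\le t_1$, and $w_t$ obeys the same bound. Since $\eta_0=e^{-k}/k$ and $t_1\le T$, summing the squares gives $|(w,v)|\le e^k|r|$. ∎

## D Proof of Theorem 4

We use the following result of Simchowitz et al. (2018, Main Theorem and Proposition 2.1). For $\mathsf g\in(0,1/2]$ and $m\ge\operatorname{poly}(d/\mathsf g)$, there is a random symmetric $A\in\mathbb R^{m\times m}$ with two properties.

- For a universal $c_1>0$, any randomized adaptive algorithm making at most $c_1d\,\mathsf g^{-1/2}\log m$ products with $A$ has probability $o(1)$ of finding a rank-$d$ orthogonal projector $P$ with
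$$\operatorname{tr}(A_{\rm abs}P)\ge(1-\mathsf g/12)\sum_{i\le d}\sigma_i(A),\qquad A_{\rm abs}=(A^2)^{1/2}.$$
- The matrix $A$ is a spiked Wigner matrix with $\sigma_1(A)\le6$, and $\sigma_d(A)$ is at least the norm of its Wigner part. In particular, $\sigma_d(A)\ge1$ with probability $1-o(1)$.

Take $\mathsf g=1000\epsilon$, $D=I$ and $L=A$. A gradient of $f$ is determined by $AY$ and $AX$, so it costs $2d$ products.

Given an output with $f-f^\star\le36\epsilon$, choose $P$ of rank $d$ whose range contains $\operatorname{col}X$. Then $\operatorname{tr}A^2(P^\star-P)\le72\epsilon$. Let $e_i$ be an eigenbasis of $A$, ordered by singular value. When $\sigma_d\ge1$, the identity behind (7) gives
$$\operatorname{tr}A_{\rm abs}(P^\star-P)=\sum_i|\sigma_i-\sigma_d|\,|(P-P^\star)e_i|^2\le\sum_i|\sigma_i^2-\sigma_d^2|\,|(P-P^\star)e_i|^2\le72\epsilon.$$
This is at most $(\mathsf g/12)\sum_{i\le d}\sigma_i$. The algorithm therefore needs more than $\tfrac12c_1\mathsf g^{-1/2}\log m$ gradients. ∎
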